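# The Second-Order Delay of the Kernel Leave-one-out CuSum Test for Light-Tailed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out (LOO) CuSum test detects a change from a known density to an unknown one. Its second-order performance is determined for kernel density estimates on $\mathbb R^d$. The two densities are assumed to be smooth and light-tailed, and the bandwidth to lie in $[b^{-r},1]$, where $b$ is the threshold and $r<1/d$. False alarms are shown to be far more frequent than the published threshold rules allow. For a Gaussian kernel and Gaussian observations, the best threshold, window and bandwidth at false alarm rate $\alpha$ give a delay that exceeds that of CuSum by an explicit multiple of $|\log\alpha|^{3d/(3d+4)}$, asymptotically. Letting the bandwidth depend on the segment length does not lower this exponent, whereas a simple modification of the test does.

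## I. Introduction

In quickest change detection (QCD), observations arrive one at a time and their distribution changes at an unknown instant. An alarm should follow the change quickly, and false alarms should be rare (see [3] for a survey). When both distributions are known, the CuSum test [4] is optimal [5], [6]. In applications, often only the pre-change distribution is known.

If the post-change distribution belongs to a parametric family, the parameter can be maximized over [5], [7] or estimated from a sliding window [8]. Without a parametric model, optimality results have been obtained through binning [9], e-detectors [10] and conformal martingales [11]. These results concern the first-order term of the delay.

The work closest to ours is that of Liang and Veeravalli [1], who introduced the LOO-CuSum test. It scores each observation in a segment with a density estimated from the rest of the segment. They state that the threshold $|\log\alpha|+\log(8m)$, with $m$ the window size, keeps the false alarm rate below $\alpha$. Their later paper [2] derives a similar threshold from a moment condition, which is supported by simulations with Gaussian data. Both papers bound the delay in excess of that of CuSum by $o(|\log\alpha|)$. For a different, sliding-window test, [2] bounds the excess by a power of $|\log\alpha|$ with exponent above $1/2$. *We know of no earlier result that gives the order of the excess delay of the LOO-CuSum test.*

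Our contributions are listed below. They hold under the kernel condition (1), the design conditions (2) and (11), and assumptions (A1)–(A2) on the densities.

1. We find the second-order term of the logarithm of the mean time to false alarm, including its constant, for windows polynomial in the threshold. It follows that the thresholds of [1], [2] violate the false alarm constraint, even in their Gaussian example.
2. We find the exact second-order term of the delay under the best threshold, window and bandwidth. In the scalar Gaussian example it has order $|\log\alpha|^{3/7}$.
3. We prove a lower bound of the same order for deterministic bandwidths that depend on the segment length.
4. We show that ignoring segments with extreme observations gives a strictly smaller exponent.

The sensitivity of LOO likelihoods to tails is known from bandwidth selection [12], [13], where isolated observations make the likelihood too small. The effect found here goes the other way: many small clusters of outliers make it too large. Our proofs use the classical enumeration of mappings by cycles and trees [14, Ch. II], in a manner similar to the cycle expansion of the Bose gas [15]. They also use a reverse martingale argument of the kind developed in [16].

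Section II establishes the properties of the estimator that we need. Section III analyzes the test. Section IV evaluates the constants for Gaussian data, and Section V concludes.

## II. Leave-one-out Kernel Density Estimator

Let $K$ be a bounded symmetric probability density on $\mathbb R^d$ such that
$$K(u)\ge c\exp(-C|u|^\beta)\quad\text{for some }\beta\in[1,2].\tag{1}$$
Write $K_h(u)=h^{-d}K(u/h)$. All limits are taken as the threshold $b$ tends to infinity. Fix any $r\in[1/(d+4),1/d)$. All estimates are uniform over bandwidths with
$$b^{-r}\le h\le1.\tag{2}$$
Detection takes on the order of $b$ samples, so (2) asks that the number of samples per bandwidth cell grow polynomially.

The letters $c,C$ denote positive constants that may change from line to line. We write $\tilde O(x)$ for $O(x\log^Cb)$, and call a quantity *negligible* if it is $O(b^{-k})$ for every $k$. Set
$$R=\log^2b,\qquad \Omega=\{x:|x|\le R\}.$$

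For $n\ge2$, the LOO estimate is $\hat p_{-i}(x_i)=\frac1{n-1}\sum_{j\ne i}K_h(x_i-x_j)$. Multiplying out gives
$$\mu_n(dx):=\prod_{i=1}^n\hat p_{-i}(x_i)\,dx=\frac1{(n-1)^n}\sum_\varphi\prod_{i=1}^nK_h(x_i-x_{\varphi(i)})\,dx,\tag{3}$$
where $\varphi$ runs over the maps of $\{1,\dots,n\}$ into itself without fixed points. Each connected component of the graph $i\to\varphi(i)$ is a cycle of some length $\ell\ge2$ with trees attached.

Consider a connected map on $j$ points, and fix one coordinate. The integral of $\prod_iK_h(x_i-x_{\varphi(i)})$ over the other coordinates is $h^{-d}K^{*\ell}(0)$, where $K^{*\ell}$ is the $\ell$-fold convolution. For a coordinate on the cycle, this follows by integrating out the leaves in turn. By translation invariance, the choice of coordinate does not matter.

There are $j!\,j^{j-\ell-1}/(j-\ell)!$ connected maps on $j$ points with cycle length $\ell$. In the coordinates $x_i=z+hy_i$, with $y_1=0$, we therefore have
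$$\frac{e^{-j}}{j!}\sum_{\varphi\text{ connected}}\ \prod_{i=1}^jK_h(x_i-x_{\varphi(i)})\,dx=h^{-d}\pi_j\,dz\,\rho_j(dy).\tag{4}$$
Here $\rho_j$ is a probability measure that does not depend on $h$, and
$$\pi_j:=e^{-j}\sum_{\ell=2}^j\frac{j^{j-\ell-1}}{(j-\ell)!}K^{*\ell}(0)>0.\tag{5}$$

The tree function $\mathcal T(z)=\sum_{j\ge1}j^{j-1}z^j/j!$ satisfies $\mathcal T(te^{-t})=t$ for $t\in[0,1]$. Lagrange inversion gives
$$\sum_{j\ge2}\pi_je^{-jy}=\sum_{\ell\ge2}\frac{K^{*\ell}(0)}{\ell}\,\mathcal T(e^{-1-y})^\ell,\qquad y\ge0.\tag{6}$$
Every bounded density has $K^{*\ell}(0)=O(\ell^{-d/2})$, so $\sum_j\pi_j<\infty$. By Stirling's bounds,
$$1\le\omega_n:=\frac{n!\,e^n}{(n-1)^n}\le11\sqrt n.$$

The measure $\mu_n$ is translation invariant and thus has infinite mass. The next lemma bounds two weighted versions of it.

**Lemma II.1.**

*(i) Let $0<\lambda\le1$, and let $0\le w\le1$ and $g\ge0$ be measurable functions. Then*
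$$\int\prod_{i=1}^n\big(\lambda w(x_i)\hat p_{-i}(x_i)+g(x_i)\big)dx\le\omega_n\exp\Big\{n\Big(\lambda-1+\int g\Big)+h^{-d}\sum_{j\ge2}\pi_j\int w^j\Big\}.$$

*(ii) Let $v\ge0$ be bounded and integrable, and let $\mathsf A$ be the operator on $L^2(\mathbb R^d)$ with kernel $\sqrt{v(x)}K_h(x-y)\sqrt{v(y)}$. Then*
$$\int\prod_{i=1}^nv(x_i)e^{1-(K_h*v)(x_i)}\,\mu_n(dx)\le\omega_n\exp\Big\{\sum_{\ell\ge2}\frac{\operatorname{tr}\mathsf A^\ell}{\ell}\Big\}.$$

*Proof.* We use the exponential formula [14, Ch. II]. Suppose that labeled structures have nonnegative weights that multiply over components. Let $Z_k$ be the total weight on $k$ labels, and $Z_k'$ that of the connected structures. Then
$$\frac{Z_n}{n!}\le\sum_{k\ge0}\frac{Z_k}{k!}=\exp\Big\{\sum_{j\ge1}\frac{Z'_j}{j!}\Big\}.\tag{7}$$

(i) Multiply each factor by $(n-1)e^{-\lambda}$ and expand the product. Each index $i$ either is a root, with weight $(n-1)e^{-\lambda}g(x_i)$, or points to some $j\ne i$, with weight $\lambda e^{-\lambda}w(x_i)K_h(x_i-x_j)$. Each component is then a rooted tree or a connected map.

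There are $j^{j-1}$ rooted trees on $j$ labels. Integrating out their leaves shows that trees contribute at most
$$(n-1)e^{-\lambda}\Big(\int g\Big)\sum_{j\ge1}\frac{j^{j-1}}{j!}(\lambda e^{-\lambda})^{j-1}=(n-1)\int g$$
to the exponent in (7). For connected maps on $j$ labels, use $\lambda e^{-\lambda}\le e^{-1}$ and $\prod_iw(x_i)\le j^{-1}\sum_iw(x_i)^j$. In the $i$th term, integrate over $x_i$ last. The contribution is at most $h^{-d}\pi_j\int w^j$. Undoing the multiplication proves (i).

(ii) Give each vertex the weight $w=ve^{-K_h*v}$. Let $t_k(x)$ be the exponential generating sum of the weighted rooted trees of height less than $k$, with the root located at $x$. Then $t_0=0$ and $t_{k+1}=w\exp(K_h*t_k)$. By induction, $t_k\le v$ for all $k$. A connected map is a cycle of $\ell\ge2$ rooted trees, so the exponent in (7) is at most $\sum_{\ell\ge2}\operatorname{tr}(\mathsf A^\ell)/\ell$. ∎

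Now let $X_1,X_2,\dots$ be i.i.d. with density $p$, and write $p_h=K_h*p$. Define the smoothing bias and the total LOO loss by
$$D_h=D(p\|p_h),\qquad \Lambda_n=\sum_{i=1}^n\log\frac{p(X_i)}{\hat p_{-i}(X_i)},$$
where $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. We allow $p$ to depend on $b$ and $h$, provided that, for a fixed constant $C_0$,
$$p\le C_0\min\{1,p_h\}\ \text{ on }\mathbb R^d,\qquad p(x)\le C_0e^{-|x|/C_0}\ \text{ for }x\notin\Omega.\tag{8}$$

**Lemma II.2.** *Suppose that (8) holds.*

*(i) There is $M=\tilde O(h^{-d})$ such that, for $2\le n\le b^2$ and $x>0$,*
$$\mathbb P\{\Lambda_n<(1-C/R)nD_h-M-3Rx\}\le e^{-x}.$$

*(ii) If $n\asymp b$, then*
$$\mathbb E|\Lambda_n-nD_h|\le CnD_h/R+\tilde O(h^{-d}+h^{-\beta}).$$
*The term $h^{-\beta}$ may be omitted if $(n-1)h^dp_h\ge R$ throughout $\Omega$.*

*Proof.* (i) Set
$$\eta=b^{-3},\qquad \bar p=(1+\eta)p_h+\eta\sqrt p,\qquad v=p/\bar p.$$
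Then $v\le\min\{C_0,\sqrt p/\eta\}$, so $\int v=\tilde O(1)$. Also $\int\bar p=1+\tilde O(\eta)$. Since $0\le\int p\log(\bar p/p_h)\le C_0\int(\bar p-p_h)$, we obtain
$$\bar D:=\int p\log v=D_h+\tilde O(\eta).$$
As $v$ is bounded,
$$\chi:=\int\bar p\,(v-1)^2\le C\int\bar p\,(v\log v-v+1)\le CD_h+\tilde O(\eta).$$

Define $\xi$ by
$$-\Lambda_n=\xi-\sum_i\log v(X_i)+\sum_i\big((K_h*v)(X_i)-1\big).\tag{9}$$
Then $\mathbb Ee^\xi$ is the integral in Lemma II.1(ii). The function $\phi=\sqrt{p\bar p}$ satisfies $\mathsf A\phi=\phi\,p_h/\bar p\le\phi/(1+\eta)$. Schur's test on $\{p>0\}$ gives $\|\mathsf A\|\le(1+\eta)^{-1}$. Hence
$$\operatorname{tr}\mathsf A^\ell\le(1+\eta)^{2-\ell}\operatorname{tr}\mathsf A^2\le(1+\eta)^{2-\ell}C_0\|K\|_\infty h^{-d}\int v.$$
Summing over $\ell$ gives $\mathbb Ee^\xi\le e^{M_0}$ with $M_0=\tilde O(h^{-d})$.

Let $\lambda=1/R$. Taylor's theorem in $\lambda$ gives $v^{1-\lambda}\le v-\lambda v\log v+C\lambda^2(v-1)^2$ for $0\le v\le C_0$. Thus
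$$\mathbb E\,v(X_1)^{-\lambda}=\int\bar p\,v^{1-\lambda}\le1-\lambda\bar D+C\lambda^2\chi.$$
By Jensen's inequality, the symmetry of $K$, and $p_h\le\bar p$,
$$\mathbb E\,e^{\lambda((K_h*v)(X_1)-1)}\le\int p_he^{\lambda(v-1)}\le1+C\lambda^2\chi.$$
Hölder's inequality, applied to the three terms of (9), now yields
$$\mathbb E\,e^{-\lambda\Lambda_n/3}\le\exp\Big\{\frac\lambda3\big(M_0+1-(1-C\lambda)nD_h\big)\Big\}.$$
Markov's inequality proves (i).

(ii) By (i), the negative part of $\Lambda_n-(1-C/R)nD_h+M$ has mean at most $3R$. It therefore suffices to bound from above
$$\mathbb E\Lambda_n-nD_h=n\,\mathbb E[-\log Y],\qquad Y:=\hat p_{-1}(X_1)/p_h(X_1).$$

Call $x$ *dense* if $x\in\Omega$ and $(n-1)h^dp_h(x)\ge R$. Let $F=\{X_1\text{ is dense},\ Y\ge1/2\}$. Given $X_1=x$, the variable $Y$ has mean one and variance at most $C/(nh^dp_h(x))$. The function $(1-y)+(1-y)^2$ dominates $-\log y$ for $y\ge1/2$ and is positive for $y<1/2$. Hence
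$$\mathbb E[-\log Y;F]\le\int_\Omega\frac{Cp}{nh^dp_h}=\tilde O\Big(\frac1{bh^d}\Big).$$

At a dense point, Chernoff's bound gives $\mathbb P\{Y<1/2\mid X_1\}\le e^{-cR}$. Together with (8), this shows that $\mathbb P(F^c)=\tilde O(1/(bh^d))$. Let $W$ be the distance from $X_1$ to the nearest other sample. By (1), $-\log Y\le C\log b+C(W/h)^\beta$, so
$$\mathbb E[-\log Y;F^c]\le C\,\mathbb P(F^c)\log b+Ch^{-\beta}\int_h^\infty t^{\beta-1}\mathbb P\{W>t\}\,dt.\tag{10}$$

For $t\le2R$, partition $\Omega$ into at most $C(R/t)^d$ sets of diameter at most $t$. Since $u(1-u)^{n-1}\le1/n$ on $[0,1]$, we get $\mathbb P\{W>t,X_1\in\Omega\}\le C(R/t)^d/n$. By (8), the event $\{X_1\notin\Omega\}$ and the range $t>2R$ contribute negligibly. Thus (10) is $\tilde O((h^{-d}+h^{-\beta})/b)$, as required.

If every point of $\Omega$ is dense, then $\mathbb P(F^c)$ is negligible. So is $\mathbb E[\log b+(W/h)^\beta;F^c]$, by the Cauchy–Schwarz inequality. This proves the last assertion. ∎

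## III. Second-Order Analysis of QCD with LOO Density Estimation

The observations $X_1,X_2,\ldots\in\mathbb R^d$ are independent. They have Lebesgue density $p_0$ before an unknown time $\nu$, and density $p_1\ne p_0$ from $\nu$ onward. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for the corresponding law and expectation, with $\nu=\infty$ meaning no change. We make two assumptions.

- **(A1)** Each $p\in\{p_0,p_1\}$ satisfies $p(x)\le Ce^{-c|x|}$, and $p\le C\,K_h*p$ for all $h\le1$. Moreover, $h^{-4}D(p\|K_h*p)$ has a finite positive limit as $h\to0$.
- **(A2)** $p_0=e^{-V}$, where $V$ is continuously differentiable and $\nabla V$ grows at most polynomially. Also, $V(x)\sim a|x|^\kappa$ as $|x|\to\infty$, with $a>0$ and $1\le\kappa<4$.

From now on,
$$I=D(p_1\|p_0),\qquad D_h=D(p_1\|K_h*p_1),\qquad B=\lim_{h\to0}D_h/h^4.$$
The assumptions hold when $K$ and $p_0$ are standard Gaussian and $p_1$ is any other Gaussian density, with covariance $\Sigma$. In that case $\kappa=2$ and $B=\operatorname{tr}(\Sigma^{-2})/4$.

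The assumptions imply that $\log(p_1/p_0)(X_1)$ has finite variance under $\mathbb P_1$. They also give $D_h\ge ch^4$ on all of $(0,1]$. For $h$ bounded away from zero, this follows from Pinsker's inequality, by comparing the characteristic functions of $p_1$ and $K_h*p_1$ at a small fixed nonzero frequency.

### A. Classical Results

Lorden's criteria [5] for a stopping time $\tau$ are
$$\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}],\qquad\mathrm{FAR}(\tau)=\frac1{\mathbb E_\infty\tau}.$$
Under the constraint $\mathrm{FAR}(\tau)\le\alpha$, define the *excess*
$$\mathcal E_\alpha(\tau)=I\cdot\mathrm{WADD}(\tau)-|\log\alpha|.$$
First-order optimality means that $\mathcal E_\alpha=o(|\log\alpha|)$. The CuSum test with threshold $|\log\alpha|$, which uses $p_1$, has $\mathcal E_\alpha=O(1)$.

We use three known inequalities. The first two concern a random walk $S_n$, with $S_0=0$, whose increments have mean $\mu>0$ and variance $v$.

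- Its expected overshoot over any nonnegative level is at most $(v+\mu^2)/\mu$ (Lorden [17]).
- $\mathbb E[-\inf_{n\ge0}S_n]\le v/(2\mu)$ (Kingman [18]).
- A nonnegative reverse submartingale $\zeta_n$ satisfies $\mathbb P\{\sup_{n\ge k}\zeta_n>t\}\le\mathbb E\zeta_k/t$ (see [16, Thm. 2]).

### B. The LOO-CuSum Test

Let $\hat p^{\,n,k}_{-i}$ be the LOO estimate from the segment $X_k,\dots,X_n$. The test of [1] is
$$\hat\tau=\inf\Big\{n:\max_{\max(1,n-m)\le k<n}L_{k,n}\ge b\Big\},\qquad L_{k,n}=\sum_{i=k}^n\log\frac{\hat p^{\,n,k}_{-i}(X_i)}{p_0(X_i)}.$$
Write $L_n=L_{1,n}$. A segment of length $l$ uses a deterministic bandwidth $h_l$. The test has a *common bandwidth* if all $h_l$ equal one value $h$.

As in [1], the window must be longer than the first-order delay. Fix $f>1$, and put $n_0=\lfloor b/(2I)\rfloor$ and $n_1=\lceil fb/I\rceil$. We require throughout that
$$m\ge n_1,\qquad h_2,\dots,h_{n_1}\text{ satisfy (2)}.\tag{11}$$

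Define
$$s=\frac d\kappa,\qquad G=\int e^{-a|x|^\kappa}dx,\qquad A=G\sum_{j\ge2}\frac{\pi_j}{j^s},$$
and
$$\Delta=\Delta(b,h)=\min_{\epsilon>0}\big(\epsilon b+Ah^{-d}\epsilon^{-s}\big)=\frac{1+s}{s}\big(sA\,b^sh^{-d}\big)^{1/(1+s)}.\tag{12}$$
In the proofs, $\epsilon$ denotes the minimizer $(sA/(bh^d))^{1/(1+s)}$. By (2), for large $b$,
$$\epsilon\le b^{-c},\qquad \frac\Delta{1+s}=Ah^{-d}\epsilon^{-s}=\frac{\epsilon b}s,\qquad b^ch^{-d}\le\Delta\le b^{1-c}.\tag{13}$$
In particular, every $\tilde O(h^{-d})$ term is $o(\Delta)$.

Lemma III.1 constructs false alarms from clusters of outliers, and Lemma III.2 shows that the construction is sharp. Lemma III.3 bounds the delay from both sides. Theorem III.4 combines these results.

**Lemma III.1.** *Fix $\theta\in(0,1)$, and compute all statistics with bandwidth $h$. For large $b$ there is an integer $n'=O(\Delta)$ such that, for all $t\in[b,2b]$,*
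$$\mathbb P_\infty\{L_{n'}\ge t,\ X_1,\dots,X_{n'}\notin\Omega\}\ge e^{-t+\theta\Delta}.$$
*Also, $\mathbb P_\infty\{L_2\ge b\}\ge e^{-b-O(\log b)}$.*

*Proof.* We first place many small clusters that bring the statistic part of the way to $t$. We then add one pair of observations that supplies the rest.

Choose $J$ so that $\theta_J:=GA^{-1}\sum_{j\le J}\pi_jj^{-s}$ lies in $(\theta,1)$. For $2\le j\le J$, set
$$G_j=\int_{|z|>R^2}e^{-\epsilon ja|z|^\kappa}dz\sim G(\epsilon j)^{-s},\qquad N_j=\lfloor h^{-d}\pi_jG_j\rfloor\to\infty.$$
Let $N=\sum_jN_j$ and $n=\sum_jjN_j$. By (13),
$$(1+s)N\sim\theta_J\Delta,\qquad sN\sim\theta_J\epsilon b.$$

Fix $\theta'\in(\theta_J,1)$, and let $F=\{x\in(\Omega^c)^n:\sum_iV(x_i)\le\theta'b\}$. In (3), keep only the maps with exactly $N_j$ components of size $j$, for each $j$. The components can be chosen in $n!/\prod_j(j!^{N_j}N_j!)$ ways. Since $F$ is invariant under permutations, (4) gives
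$$\mu_n(F)\ge\omega_n\prod_j\frac{(h^{-d}\pi_j)^{N_j}}{N_j!}\int\mathbf 1_F\prod_{\text{components}}dz\,\rho_j(dy).$$

Restrict each component to $|z|>R^2$ and $\max_i|y_i|\le R$. The restriction on $y$ costs a factor $e^{-o(N)}$. All points now lie outside $\Omega$, and $V(z+hy_i)=(1+o(1))a|z|^\kappa$ uniformly. Thus
$$\sum_iV(x_i)=(1+o(1))\frac W\epsilon,\qquad W:=\sum_{\text{components}}\epsilon ja|z|^\kappa.$$

Let $\mathbb Q$ make the locations $z$ independent, with densities $e^{-\epsilon ja|z|^\kappa}/G_j$ on $\{|z|>R^2\}$. Then $\prod dz=e^W\prod_jG_j^{N_j}\,d\mathbb Q$. Under $\mathbb Q$, each summand of $W$ is a Gamma$(s,1)$ variable conditioned on an event of probability $1-o(1)$. By Chebyshev's inequality, $W=(s+o(1))N$ with probability at least $1/2$. In that case $\sum_iV(x_i)=(\theta_J+o(1))b$, so the configuration lies in $F$. Hence
$$\mu_n(F)\ge e^{sN-o(N)}\prod_j\frac{N_j^{N_j}}{N_j!}=e^{(1+s)N-o(N)}=e^{(\theta_J-o(1))\Delta}.$$

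We have $d\mu_n=e^{L_n}d\mathbb P_\infty$. For $F'=F\cap\{L_n\ge0\}$, it follows that
$$\mathbb E_\infty[e^{L_n};F']\ge\mu_n(F)-1\ge e^{(\theta_J-o(1))\Delta}.\tag{14}$$
On $F'$, we also have $L_n\le\theta'b+n\log(\|K\|_\infty h^{-d})=(\theta'+o(1))b$.

Now let $n'=n+2$. Adding points can only increase the kernel sums. So if $|X_{n+1}-X_{n+2}|\le h$ and $b$ is large, then
$$L_{n+2}\ge L_n+V(X_{n+1})+V(X_{n+2})-3\log b.$$
Given $(X_1,\dots,X_n)\in F'$, choose $z$ with $2V(z)=t-L_n+3\log b+2$. The right side is of order $b$, so $|z|\asymp b^{1/\kappa}$. By (A2), a ball of radius $b^{-C}$ around $z$ lies outside $\Omega$, has diameter at most $h$, and satisfies $|V-V(z)|\le1$.

Both new points fall in this ball with conditional probability at least $e^{L_n-t-O(\log b)}$, and then $L_{n'}\ge t$. Integrating over $F'$ and using (14) proves the first claim. The same pair with no preceding points proves the second. ∎

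**Lemma III.2.** *For a common bandwidth and a window $m\le b^{O(1)}$,*
$$\log\mathbb E_\infty\hat\tau=b-(1+o(1))\Delta(b,h).$$
*The inequality "$\le$" holds with no upper limit on $m$.*

*Remark.* In this setting, every threshold $b=|\log\alpha|+O(\log|\log\alpha|)$ gives
$$\mathrm{FAR}(\hat\tau)/\alpha=e^{(1+o(1))\Delta}\to\infty.$$
Hence [1, Lemma III.1] is false for kernel estimates. Its proof uses the fact that each estimated likelihood ratio has mean one, but these ratios are dependent. Their product has mean $\mu_n(\mathbb R^{dn})=\infty$, so the moment condition [2, (27)] fails as well. Since $\Delta=o(b)$, a corrected threshold is still $|\log\alpha|(1+o(1))$.

*Proof.* Considering disjoint blocks of length $n\le m$ gives
$$\mathbb E_\infty\hat\tau\le n/\mathbb P_\infty\{L_n\ge b\}.\tag{15}$$
Since $n'=o(b)$, Lemma III.1 with $\theta\uparrow1$ proves the upper bound.

For the lower bound, fix $\delta\in(0,1/2)$. Set
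$$q=\max\{p_0,\,p_0^\delta/m\},\qquad\lambda=1-\epsilon,\qquad w=(p_0/q)^\epsilon\le1.$$
By the weighted arithmetic–geometric mean inequality,
$$\hat p_{-i}^{\,\lambda}\,p_0^\epsilon=(w^{1/\lambda}\hat p_{-i})^\lambda q^\epsilon\le\lambda w\hat p_{-i}+\epsilon q.$$
So Lemma II.1(i), with $g=\epsilon q$, bounds $\mathbb E_\infty e^{\lambda L_n}$.

For $n\le m+1$, we have $n(\lambda-1+\int g)\le2\epsilon\int p_0^\delta=o(1)$. Outside $\Omega$, $V\ge cR$ is much larger than $\log m$, so $w(x)\le\exp\{-(1-2\delta)\epsilon a|x|^\kappa\}$. Therefore
$$\sum_j\pi_j\int w^j\le|\Omega|\sum_j\pi_j+A\big((1-2\delta)\epsilon\big)^{-s}.$$
Markov's inequality now gives
$$P:=\max_{2\le n\le m+1}\mathbb P_\infty\{L_n\ge b\}\le\exp\big\{-b+(1-2\delta)^{-s}\Delta+\tilde O(h^{-d})\big\}.$$
A union bound gives $\mathbb P_\infty\{\hat\tau\le t\}\le tmP$, and hence $\mathbb E_\infty\hat\tau\ge1/(2mP)$. Let $\delta\downarrow0$. ∎

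**Lemma III.3.**

*(i) For any bandwidths satisfying (11),*
$$I\cdot\mathrm{WADD}(\hat\tau)\ge b+\min\Big\{cb,\ \min_{n_0\le l\le n_1}\Big[(1-o(1))\frac{bD_{h_l}}I-\tilde O(h_l^{-d})\Big]\Big\}.$$

*(ii) For a common bandwidth that in addition satisfies $h\ge b^{-1/5}$ and $h\to0$,*
$$I\cdot\mathrm{WADD}(\hat\tau)\le b+(1+o(1))\frac{bD_h}I+\tilde O(h^{-d}+h^{-\beta}).$$

*Proof.* Work under $\mathbb P_1$. Let $S_n=\sum_{i\le n}\log(p_1/p_0)(X_i)$, so that $L_n=S_n-\Lambda_n$.

(i) Let $F$ be the event on which both of the following hold:

- $|S_n-nI|\le b/R$ for all $n\le n_1$.
- Every segment of $[1,n_1]$, of any length $l\ge2$, has total LOO loss at least $(1-C/R)lD_{h_l}-M_l$.

Here $M_l=\tilde O(h_l^{-d})$ comes from Lemma II.2(i) with $x=3\log b$. Kolmogorov's inequality and a union bound give $\mathbb P_1(F^c)=\tilde O(1/b)$.

Put $\tau'=\hat\tau\wedge n_1$, and suppose that $F$ occurs. If $\hat\tau>n_1$, then $S_{\tau'}\ge fb-b/R\ge b+cb$. Otherwise some segment $[k,\tau']$, of length $l$, raises the alarm, and
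$$S_{\tau'}-S_{k-1}\ge b+(1-C/R)lD_{h_l}-M_l.$$
By (2), $M_l=o(b)$ uniformly. The first property of $F$ then forces $l\ge(1-o(1))b/I\ge n_0$.

In all cases, $S_{\tau'}\ge u\mathbf 1_F+\inf_{k\ge0}S_k$, where $u\in[0,fb]$ is a number of the form on the right side of (i). Wald's identity and Kingman's inequality give
$$I\,\mathbb E_1\tau'=\mathbb E_1S_{\tau'}\ge u-\tilde O(1),$$
which proves (i).

(ii) In a sample of size $n+1$, the estimate $\hat p_{-i}(X_i)$ is the average over $j\ne i$ of the estimates that also omit $X_j$. By convexity of $-\log$, the average of $\Lambda_n/n$ over all subsamples of size $n$ is at least $\Lambda_{n+1}/(n+1)$. Thus $\Lambda_n/n$ is a reverse submartingale for the exchangeable filtration, and so is $\zeta_n=(\Lambda_n/n-D_h)^+$.

Let $U=\sup_{n\ge n_0}\zeta_n$. Integrate the maximal inequality over $t\in[1/b,1]$ and apply Lemma II.2(ii). Since $R=\log^2b$, this gives
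$$\varrho:=1+b\,\mathbb E_1[U\wedge1]\le2+b\log b\;\mathbb E_1\zeta_{n_0}=o(bD_h)+\tilde O(h^{-d}+h^{-\beta}).$$
In particular, $\varrho=o(b)$.

The walk $\tilde S_n=S_n-nD_h$ has drift $I_h=I-D_h\to I$, and
$$L_n\ge\tilde S_n-n_1U\qquad\text{for }n_0\le n\le n_1.$$
Let $T$ be the first $n\ge n_0$ with $\tilde S_n\ge b$. We have $\mathbb E_1(\tilde S_{n_0}-b)^+\le\operatorname{Var}(\tilde S_{n_0})/(b-n_0I_h)=O(1)$. Wald's identity and Lorden's inequality then give $\mathbb E_1T\le b/I_h+O(1)$.

By the strong Markov property and Kingman's inequality,
$$Q:=\sup_{j\ge0}\big\{jI/2-(\tilde S_{T+j}-\tilde S_T)\big\}$$
has bounded mean. Set $J=\lceil2(Q+n_1U)/I\rceil$. Then $\mathbb E_1[J\wedge n_1]=O(\varrho)$, and $L_{T+J}\ge b$ whenever $T+J\le n_1$. For $\tau_1=\inf\{n\ge2:L_n\ge b\}$, it follows that
$$\mathbb E_1[\tau_1\wedge n_1]\le b/I_h+O(\varrho),\qquad\mathbb P_1\{\tau_1>n_1\}=O(\varrho/b).\tag{16}$$
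The second bound uses Chebyshev's inequality for $\{T>(1+f)b/(2I)\}$ and Markov's inequality for $J\wedge n_1$.

Finally, for any $\nu$, split the post-change observations into blocks of length $n_1$. The blocks are i.i.d. and independent of the past. The test examines every initial segment, of length at least two, of every block. Hence
$$\mathrm{WADD}(\hat\tau)\le\frac{\mathbb E_1[\tau_1\wedge n_1]}{\mathbb P_1\{\tau_1\le n_1\}}\le\frac b{I_h}+O(\varrho).$$
Since $D_h\to0$, this proves (ii). ∎

**Theorem III.4.** *Assume (1), (A1) and (A2). Let*
$$\sigma=\frac d\kappa+\frac d4,\qquad\gamma=\frac\sigma{1+\sigma},\qquad C_*=(1+\sigma)\Big[\frac A{s^s}\Big(\frac{4B}{dI}\Big)^{d/4}\Big]^{1/(1+\sigma)}.$$
*Take the infimum over all thresholds, windows and common bandwidths that satisfy (11) and $\mathrm{FAR}(\hat\tau)\le\alpha$. Then, as $\alpha\to0$,*
$$\inf\mathrm{WADD}(\hat\tau)=\frac{|\log\alpha|+(C_*+o(1))\,|\log\alpha|^\gamma}{I}.$$
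*For Gaussian tails, $\gamma=3d/(3d+4)$.*

*Proof.* For arbitrary $\epsilon,h>0$, write $t_1=\epsilon b$, $t_2=Ah^{-d}\epsilon^{-s}$ and $t_3=Bbh^4/I$. The product $t_1^st_2t_3^{d/4}$ does not depend on $\epsilon$ or $h$. The weighted arithmetic–geometric mean inequality therefore gives
$$\min_{h>0}\big\{\Delta(b,h)+Bbh^4/I\big\}=C_*b^\gamma.\tag{17}$$
The minimum is attained when $t_1/s=t_2=4t_3/d$, that is, at
$$h_*(b)=\Big(\frac{dIC_*}{4B(1+\sigma)}\Big)^{1/4}b^{-1/(4+4\sigma)}.$$

For the lower bound, first note that $b\to\infty$ as $\alpha\to0$. Indeed, for bounded $b$, condition (2) keeps $\mathbb P_\infty\{L_2\ge b\}$ away from zero, and (15) then bounds $\mathbb E_\infty\hat\tau$.

Lemma III.2 gives $|\log\alpha|\le b-(1-o(1))\Delta\le b$. Combining this with Lemma III.3(i) and (13),
$$\mathcal E_\alpha(\hat\tau)\ge(1-o(1))\big(\Delta+\min\{cb,\,bD_h/I\}\big).$$
If $h\le1/\log b$, the right side is at least $(C_*-o(1))b^\gamma$ by (17). Otherwise it is at least $cb/\log^4b$, which is larger. Since $b\ge|\log\alpha|$, the lower bound follows.

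For the upper bound, fix $\delta>0$ and take
$$h=h_*(|\log\alpha|),\qquad b=|\log\alpha|+(1+\delta)\Delta(|\log\alpha|,h),\qquad m=n_1.$$
Then $b\sim|\log\alpha|$, and Lemma III.2 gives $\mathrm{FAR}(\hat\tau)\le\alpha$ for small $\alpha$. Since $\kappa<4$, we have $4\sigma>\max\{d,2\}$, so $\tilde O(h^{-d}+h^{-\beta})=o(b^\gamma)$. Lemma III.3(ii) and (17) yield $\mathcal E_\alpha(\hat\tau)\le(1+\delta+o(1))C_*|\log\alpha|^\gamma$. Let $\delta\downarrow0$. ∎

*Remark.* The lower bound allows the tuning to depend on $p_1$. The order $|\log\alpha|^\gamma$ is attained without that knowledge: take $h=|\log\alpha|^{-1/(4+4\sigma)}$, $m=\lfloor b^2\rfloor$, and the threshold above.

### C. Length-Dependent Bandwidths

The false alarms in Lemma III.1 come from segments much shorter than the delay. This suggests using a large bandwidth on short segments, as rules such as $h_l=l^{-1/(d+4)}$ do. The next lemma shows that the same clusters can also occur inside a long segment.

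**Lemma III.5.** *There is $\vartheta>0$ with the following property. If $b$ is large, $n_0\le n\le n_1$, and $L_n$ uses a bandwidth $h\in[b^{-r},\vartheta b^{-1/(4+4\sigma)}]$, then*
$$\mathbb P_\infty\{L_n\ge b\}\ge e^{-b+\Delta(b,h)/3}.$$

*Proof.* All statistics in this proof use the bandwidth $h$. Take $n'$ from Lemma III.1 with $\theta=1/2$, and let $N=n-n'\asymp b$. We first show that the remaining $N$ observations can be placed in $\Omega$ at small cost.

Let $u$ be the uniform density on $\Omega$, and set
$$q=(1-\eta)p_0+\eta u,\qquad\eta=\frac{|\Omega|R^2}{bh^d}\to0.$$
By (1), $K_h*u\ge cu$. Hence $q$ satisfies (8), and $(N-1)h^d(K_h*q)\ge R$ on $\Omega$. By convexity of the divergence and (A1)–(A2),
$$D(q\|K_h*q)\le Ch^4+C\eta,\qquad D(q\|p_0)\le\eta D(u\|p_0)=\tilde O(\eta).$$

For a sample from $q$, Lemma II.2(ii) gives $\mathbb E|\Lambda_N|\le Cbh^4+\tilde O(h^{-d})$. Also $L_N\ge-\Lambda_N+N\log(1-\eta)$. By Markov's inequality, there is $H=Cbh^4+\tilde O(h^{-d})$ such that
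$$F=\{L_N\ge-H,\ X_1,\dots,X_N\in\Omega\}$$
has probability at least $1/2$ under $q$. The data processing inequality then gives
$$-\log\mathbb P_\infty(F)\le2ND(q\|p_0)+2\log2=\tilde O(h^{-d}).$$

Now split the $n$ indices into two groups of sizes $n'$ and $N$. Let $L'$ and $L''$ be the statistics computed within the groups. Dropping the kernel terms between groups gives
$$L_n\ge L'+L''-\log\frac{(n-1)^n}{(n'-1)^{n'}(N-1)^N}\ge L'+L''-\log\binom n{n'}-2\log b,$$
where the last step uses Stirling's bounds.

Put $t=b+H+\log\binom n{n'}+2\log b$. By (13), $t\in[b,2b]$. If the first group satisfies the event in Lemma III.1 and the second satisfies $F$, then $L_n\ge b$. Different splits give disjoint events, because the first group consists of exactly the points outside $\Omega$. Therefore
$$\mathbb P_\infty\{L_n\ge b\}\ge\binom n{n'}\mathbb P_\infty(F)\,e^{-t+\Delta/2}\ge\exp\big\{-b+\Delta/2-Cbh^4-\tilde O(h^{-d})\big\}.$$
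By (12), $bh^4/\Delta$ is a constant times $(bh^{4+4\sigma})^{1/(1+s)}$. Taking $\vartheta$ small makes $Cbh^4\le\Delta/10$, and the claim follows. ∎

**Theorem III.6.** *Assume (1), (A1) and (A2). There is $c>0$ such that, for all small $\alpha$, every LOO-CuSum test with length-dependent bandwidths that satisfies (11) and $\mathrm{FAR}(\hat\tau)\le\alpha$ has*
$$\mathrm{WADD}(\hat\tau)\ge\frac{|\log\alpha|+c\,|\log\alpha|^\gamma}I.$$

*Proof.* As before, $b\to\infty$. By (15) and the second claim of Lemma III.1, $|\log\alpha|\le b+O(\log b)$. It thus suffices to show that $\mathcal E_\alpha(\hat\tau)\ge cb^\gamma$. Let $h=\min_{n_0\le l\le n_1}h_l$.

- *Case 1: $h\le\vartheta b^{-1/(4+4\sigma)}$.* Lemma III.5 and (15) give $|\log\alpha|\le b-\Delta(b,h)/3+\log n_1$. Lemma III.3(i) gives $I\cdot\mathrm{WADD}(\hat\tau)\ge b-\tilde O(h^{-d})$. Hence $\mathcal E_\alpha(\hat\tau)\ge\Delta(b,h)/4\ge cb^\gamma$.

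- *Case 2: $h>\vartheta b^{-1/(4+4\sigma)}$.* For every $l\in[n_0,n_1]$, we have $bD_{h_l}\ge cb^\gamma$ and $\tilde O(h_l^{-d})=o(b^\gamma)$. Lemma III.3(i) gives $I\cdot\mathrm{WADD}(\hat\tau)\ge b+cb^\gamma$, and the claim follows. ∎

### D. A Test with a Smaller Exponent

The exponent $\gamma$ is a limitation of the LOO-CuSum test, and other tests can improve on it. Let $\tilde\tau$ be defined like $\hat\tau$, except that it examines only segments whose observations all lie in $\Omega$.

**Proposition III.7.** *Assume (1), (A1) and (A2). Let $d'=\max\{d,\beta\}$, $h=|\log\alpha|^{-1/(d'+4)}$ and $m=\lfloor b^2\rfloor$. There is a threshold, not depending on $p_1$, such that for small $\alpha$,*
$$\mathrm{FAR}(\tilde\tau)\le\alpha,\qquad\mathcal E_\alpha(\tilde\tau)\le\tilde O\big(|\log\alpha|^{d'/(d'+4)}\big).$$
*Moreover, $d'/(d'+4)<\gamma$.*

*Proof.* Lemma II.1(i), with $\lambda=1$, $g=0$ and $w=\mathbf 1_\Omega$, gives
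$$\mathbb P_\infty\{L_n\ge b,\ X_1,\dots,X_n\in\Omega\}\le e^{-b}\mu_n(\Omega^n)\le11\sqrt n\,\exp\Big\{-b+h^{-d}|\Omega|\sum_j\pi_j\Big\}.$$
By the union bound in the proof of Lemma III.2, a threshold $b=|\log\alpha|+\tilde O(h^{-d})$ meets the constraint.

Under $\mathbb P_1$, a block of length $n_1$ contains a point outside $\Omega$ with negligible probability. Counting such a block as a failure leaves (16) intact. Hence Lemma III.3(ii) holds for $\tilde\tau$, and it gives the stated bound. The last claim follows from $d'<4\sigma$. ∎

## IV. Numerical Values of the Constants

Integrate (6) against $y^{s-1}$, substitute $y=t-1-\log t$, and integrate by parts. This gives
$$A=\frac G{\Gamma(1+s)}\sum_{\ell\ge2}K^{*\ell}(0)\int_0^1(t-1-\log t)^s\,t^{\ell-1}dt.$$
When $K$ and $p_0$ are standard Gaussian, $G\,K^{*\ell}(0)=\ell^{-d/2}$, and we obtain the following values.

| $d$ | $A$ | $\Delta(b,h)$ | Exponent for $\hat\tau$ | Exponent bound for $\tilde\tau$ |
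|---|---|---|---|---|
| 1 | $\approx0.245$ | $\approx0.74\,b^{1/3}h^{-2/3}$ | $3/7$ | $1/3$ |
| 2 | $\zeta(3)-\zeta(2)+\frac12\approx0.057$ | $\approx0.48\,b^{1/2}h^{-1}$ | $3/5$ | $1/3$ |

The example in [1] is a change from $\mathcal N(0,1)$ to $\mathcal N(0.5,1)$. With the Gaussian kernel, $I=1/8$, $B=1/4$ and $C_*\approx1.28$. The first two terms of the best delay with a common bandwidth are therefore approximately
$$8|\log\alpha|+10.3\,|\log\alpha|^{3/7},$$
attained at $h\approx0.55\,|\log\alpha|^{-1/7}$.

The experiments in [1] use $h=(m-1)^{-1/5}$ once the window is full. With this common bandwidth and $m\asymp b$, Lemma III.2 shows that the threshold must exceed $|\log\alpha|$ by a term of order $|\log\alpha|^{7/15}$.

These figures are evaluations of asymptotic formulas, not simulation results. The lower-order terms may be substantial at moderate values of $\alpha$.

## V. Conclusion

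For smooth, light-tailed densities and bandwidths in the range (2), we determined the second-order false alarm exponent and the best second-order delay of the kernel LOO-CuSum test with a common bandwidth. Clusters of pre-change outliers force a large threshold correction, which must be traded against the smoothing bias. Length-dependent bandwidths leave the resulting exponent unchanged, while excluding extreme observations lowers it. The exact constant for length-dependent bandwidths remains open, as do the cases of data-driven bandwidths and length-dependent thresholds.
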